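\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathcal B}
\allowdisplaybreaks

\title{Exploration Bias in Utility Maximization with Tsallis Entropy:
A Sharp Lower Bound beyond CRRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Gu showed that, under constant relative risk aversion (CRRA), a suitable wealth-dependent temperature makes the mean of the optimal exploratory policy equal to Merton's strategy. We prove that this property characterizes CRRA. For any other utility satisfying the Inada conditions and a polynomial growth condition, and for any Tsallis index $\beta\ge1$, a temperature function that keeps the exploration variance between $\delta$ and a fixed constant has a worst-case bias of at least $c\delta$ over an interval of drifts. The constant $c>0$ does not depend on the temperature function, and the intervals of drift and wealth may be arbitrarily short. When the volatility is also unknown, a bound of the same order holds for all location-invariant regularizers with variance of order $\delta$. The obstruction comes from the complex zeros of the risk tolerance, which move with the Sharpe ratio. For a class of non-CRRA utilities we show that the order $\delta$ is attained for every $\beta$. For the same class we show that, when the volatility is known, a nonlinear function of the entropy removes the bias exactly.
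\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Utility maximization problem; Tsallis entropy; Temperature function; Exploration bias}

\section{Introduction}\label{sec:intro}

Merton \cite{merton} solved the continuous-time investment problem explicitly for investors with constant relative risk aversion (CRRA). In a Black--Scholes market, the problem remains tractable for a general utility, since convex duality turns the Hamilton--Jacobi--Bellman (HJB) equation into a heat equation (e.g., Karatzas and Shreve \cite{ks}, K\"allblad and Zariphopoulou \cite{kz}). The optimal strategy depends on the drift of the stock, however, and the drift is hard to estimate.

Reinforcement learning (RL) aims to find the strategy without estimating the model. Wang et al.\ \cite{wzz} formulate exploration in continuous time by replacing the control with a probability distribution and rewarding its Shannon entropy, and Jia and Zhou \cite{jz} develop actor-critic algorithms in this framework. Other rewards include the Tsallis entropy (Tsallis \cite{tsallis}, Donnelly and Jaimungal \cite{dj}, Bo et al.\ \cite{bo}) and Choquet regularizers (Han et al.\ \cite{han}). A common practice is to randomize during training and to invest according to the mean of the learned policy. It therefore matters whether the optimal exploratory policy is \emph{unbiased}, that is, whether its mean is Merton's strategy.

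Several positive results are known. Jiang et al.\ \cite{jiang} obtain an unbiased policy for log utility. Chen and Gu \cite{cg} treat the utility $w^p/p$ with the primary temperature function $\gamma w^p$. They find unbiased Gaussian and semicircle policies for the Tsallis indices $\beta=1$ and $\beta=3$, and they attribute the absence of bias to the design of the temperature. Li et al.\ \cite{li} extend exact recovery of the portfolio to CRRA problems with consumption and a no-shorting constraint. In incomplete markets with CRRA utility, Dai et al.\ \cite{dai1} obtain unbiased Gaussian policies by prescribing the variance in terms of the observed volatility, while Dai et al.\ \cite{dai2} show that a recursive entropy weight creates a bias of first order in the temperature. The last result is the closest to ours, and it concerns one given weight. We know of no earlier lower bound on the bias that holds for all temperature functions.

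We ask how far the design of Chen and Gu can be extended. A temperature is an arbitrary function of time and wealth, so there is much freedom, and for one fixed market this freedom can indeed remove the bias of non-CRRA utilities (Proposition \ref{prop:known}). In RL, however, the same temperature has to serve every market that is considered possible, as $\gamma w^p$ does. Our main contribution is to show that no utility other than CRRA admits such a temperature, and to determine the order of the unavoidable bias. With $\delta$ denoting the size of the exploration variance, the smallest worst-case bias is as follows.
\begin{center}
\begin{tabular}{l|c|c}
Unknown parameters & Temperature $\times$ entropy & Any location-invariant reward\\ \hline
none & $0$ & $0$\\
drift & order $\delta$ & $0$\\
drift and volatility & order $\delta$ & order $\delta$
\end{tabular}
\end{center}
The lower bounds (Theorems \ref{thm:tsallis} and \ref{thm:general}) hold for every non-CRRA utility satisfying our standing assumption. The matching constructions (Proposition \ref{prop:known}, Theorems \ref{thm:upper} and \ref{thm:nonlinear}) are given for mixtures of CRRA investors with risk aversions above one.

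The proofs continue the classical solution to complex values of the dual variable. Unless the utility is CRRA, the risk tolerance has complex zeros. These produce singularities whose position depends on the Sharpe ratio, and a fixed temperature cannot cancel them. Expansion at a movable singularity is an idea from Painlev\'e analysis (e.g., Weiss et al.\ \cite{wtc}). We also use the classical description of multiple zeros of solutions of the heat equation by Hermite polynomials (cf.\ Angenent \cite{angenent}).

Section \ref{sec:model} sets up the problem and defines the bias. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:sharp} shows that they are sharp. Section \ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:model}
\subsection{Model Setup}

There is one stock and one bond, and the interest rate is known. We measure wealth in units of the bond maturing at $T$. This changes neither terminal wealth nor portfolio fractions, and it allows us to set the interest rate to zero. A \emph{market} is a pair $(\theta,\sigma)$ of a Sharpe ratio $\theta>0$ and a volatility $\sigma>0$, so the drift is $\sigma\theta$. Throughout, intervals have positive length, and $\Theta,\Sigma\subset(0,\infty)$ are compact intervals.

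The fraction of wealth held in the stock is drawn from a density $\pi_t$ with finite variance. As in \cite{cg}, the exploratory wealth satisfies
\[
dW_t=\sigma\theta\Mean(\pi_t)W_t\,dt+\sigma W_t\sqrt{\Mean(\pi_t)^2+\Var(\pi_t)}\,dB_t,
\]
and the value function is
\[
v(t,w)=\sup_\pi\mathbb E\Big[U(W_T)+\int_t^T\R(t',W_{t'},\pi_{t'})\,dt'\ \Big|\ W_t=w\Big].
\]
We assume that $U\in C^2(0,\infty)$, $U'>0>U''$, $U'(0+)=\infty$, $U'(\infty)=0$, and that $I=(U')^{-1}$ satisfies
\begin{equation}\label{eq:growth}
I(y)+y|I'(y)|\le C(y^N+y^{-N})
\end{equation}
for some $C,N$. Condition \eqref{eq:growth} holds whenever relative risk aversion is bounded away from zero. The utility is CRRA exactly when $I$ is a multiple of a power.

The regularizer $\R(t,w,\pi)\in[-\infty,\infty)$ is measurable and \emph{location invariant}: it is unchanged when $\pi$ is translated. The main example is
\begin{equation}\label{eq:tsallis}
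\R(t,w,\pi)=\lambda(t,w)\mathcal H_\beta(\pi),\qquad
\mathcal H_\beta(\pi)=\begin{dcases}\frac{1-\int\pi^\beta du}{\beta-1},&\beta>1,\\ -\int\pi\log\pi\,du,&\beta=1,\end{dcases}
\end{equation}
where the temperature function $\lambda$ is positive and Borel measurable.

By location invariance, the mean and the shape of $\pi$ are optimized separately. The HJB equation is
\begin{equation}\label{eq:hjb}
v_t-\frac{\theta^2}{2}\frac{v_w^2}{v_{ww}}+G(t,w,k)=0,\qquad k=-\sigma^2w^2v_{ww},\qquad v(T,\cdot)=U,
\end{equation}
where
\begin{equation}\label{eq:G}
G(t,w,k)=\sup_\pi\Big\{\R(t,w,\pi)-\frac k2\Var(\pi)\Big\}.
\end{equation}
The optimal policy $\hat\pi$ is a maximizer in \eqref{eq:G}, translated so that
\[
\Mean(\hat\pi)=-\frac{\theta}{\sigma}\frac{v_w}{wv_{ww}}.
\]
We write $\nu=\Var(\hat\pi)$.

\begin{remark}\label{rem:verify}
Our lower bounds use only equation \eqref{eq:hjb}, so they do not depend on the class of admissible policies. In the constructions, a policy is admissible if it is progressively measurable, its second moments are bounded by some constant, and its running reward is integrable. Wealth then has moments of all positive and negative orders. Each solution $v$ that we construct is classical with $v_{ww}<0$, and $v$, $wv_w$ and $\R(t,w,\hat\pi)$ are $O(w^N+w^{-N})$ for some $N$. Moreover, $\Mean(\hat\pi)$ and $\nu$ are bounded and Lipschitz in $\log w$, and the mean is bounded away from zero. Hence the closed-loop equation has a strong solution, and It\^o's formula shows that $v$ is the value function and $\hat\pi$ is optimal.
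\end{remark}

We next recall the classical solution \cite{ks,kz}. For a standard normal variable $Z$, let
\[
h(s,z)=\mathbb E\,I\big(e^{z+s/2+\sqrt sZ}\big),\qquad
\phi(s,z)=\mathbb E\,U\big(I(e^{z-s/2+\sqrt sZ})\big).
\]
Then $h_z<0$, the map $h(s,\cdot)$ is a bijection from $\mathbb R$ to $(0,\infty)$, and for $s>0$,
\begin{equation}\label{eq:heat}
h_s=\tfrac12(h_{zz}+h_z),\qquad \phi_s=\tfrac12(\phi_{zz}-\phi_z),\qquad \phi_z=e^zh_z .
\end{equation}
Define $\Phi$ by $\Phi(s,h(s,z))=\phi(s,z)$, and put $K=-w^2\Phi_{ww}>0$. We have $\Phi_w=e^z$ and $\Phi_s=-\Phi_w^2/(2\Phi_{ww})$. The functions $\Phi,\Phi_w,K$ are continuous for $s\ge0$ and real analytic for $s>0$. The classical value function and Merton's strategy are
\[
\Phi^\theta(t,w)=\Phi\big(\theta^2(T-t),w\big),\qquad
\hat u=-\frac\theta\sigma\frac{\Phi^\theta_w}{w\Phi^\theta_{ww}},
\]
and we define $K^\theta$ in the same way as $\Phi^\theta$.

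\begin{definition}
A \emph{window} is a set $Q=[t_0,T)\times J$, where $0\le t_0<T$ and $J\subset(0,\infty)$ is a compact interval. A regularizer is \emph{regular} on $Q$ in the market $(\theta,\sigma)$ if $v\in C^{1,2}(Q)\cap C(\overline Q)$, $v(T,\cdot)=U$ on $J$, and on $Q$ we have $v_{ww}<0$, equation \eqref{eq:hjb} holds, and the supremum in \eqref{eq:G} is attained. Its \emph{bias} is then
\[
\B(\theta,\sigma)=\sup_Q\Big|\frac{\Mean(\hat\pi)}{\hat u}-1\Big|.
\]
\end{definition}

Regularity is the usual condition under which the HJB equation defines a feedback policy. Nothing is required outside the window.

\subsection{Can the Temperature Function Remove the Bias?}

Let $\pi_\nu$ be the centered density of variance $\nu$ that is Gaussian if $\beta=1$ and proportional to $(R^2-u^2)_+^{1/(\beta-1)}$ if $\beta>1$. For suitable $A$ and $B>0$, it is the unique pointwise maximizer of the integrand of $\mathcal H_\beta(\pi)+\int(A-Bu^2)\pi\,du$. Hence
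\begin{equation}\label{eq:maxent}
\mathcal H_\beta(\pi)\le e_\beta(\Var(\pi)),\qquad\text{where } e_\beta(\nu):=\mathcal H_\beta(\pi_\nu),
\end{equation}
with equality only for translates of the densities $\pi_\nu$. By scaling, $e_\beta'(\nu)=\frac12c_\beta\nu^{-(\beta+1)/2}$ with $c_\beta=\int\pi_1^\beta du$. Put $m=(\beta-1)/(\beta+1)$. Maximizing over $\nu$ gives, for the regularizer \eqref{eq:tsallis},
\begin{equation}\label{eq:nu}
\nu=\Big(\frac{c_\beta\lambda}{k}\Big)^{1-m},\qquad G=k\,\Gamma(\nu),\qquad
\Gamma(\nu)=\begin{dcases}\frac{\nu^{(\beta+1)/2}}{(\beta-1)c_\beta}-\frac{\nu}{2m},&\beta>1,\\ \frac\nu2\log(2\pi\nu),&\beta=1.\end{dcases}
\end{equation}
Since $G_k=-\nu/2$, we also have
\begin{equation}\label{eq:diff}
G(t,w,k_1)-G(t,w,k_2)=\tfrac12\ell(t,w)\big[\rho(k_2)-\rho(k_1)\big],
\end{equation}
where $\ell=(c_\beta\lambda)^{1-m}$, and $\rho(k)=k^m/m$ if $m>0$, $\rho(k)=\log k$ if $m=0$.

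Our constructions use the \emph{mixed utilities}, defined by $U(\infty)=0$ and
\begin{equation}\label{eq:mixed}
I(y)=\sum_{j=1}^n d_jy^{-r_j},\qquad n\ge2,\quad d_j>0,\quad 0<r_1<\dots<r_n<1.
\end{equation}
They describe a fund that is shared efficiently among CRRA investors with risk aversions $1/r_j$. For example, $I(y)=y^{-1/4}+y^{-1/2}$ gives $U'(w)=16(\sqrt{1+4w}-1)^{-4}$. In this class,
\[
h=\sum_j h_j,\qquad \phi=-e^z\sum_j\frac{r_j}{1-r_j}h_j,\qquad h_j=d_je^{-r_jz-r_j(1-r_j)s/2}.
\]
We have $-h_z/h\in[r_1,r_n]$, and the logarithm of a positive finite sum of exponentials has bounded derivatives of every positive order. This gives the following property.
\begin{itemize}
\item[(P)] For bounded $s$, the functions $-\Phi$, $w\Phi_w$ and $K$ lie between two positive multiples of $|U(w)|$. Their logarithms have bounded derivatives of every positive order in $(s,\log w)$.
\end{itemize}
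We write $\nu\asymp\delta$ if $\nu/\delta$ lies between positive constants that do not depend on $\delta$.

\begin{proposition}\label{prop:known}
Let $U$ be a mixed utility, let $\beta\ge1$, and fix a market. For every small $\delta>0$ there is a temperature function such that $\Mean(\hat\pi)=\hat u$ and $\nu\asymp\delta$ on $[0,T]\times(0,\infty)$.
\end{proposition}
\begin{proof}
Take $v=e^{-\Gamma(\delta)(T-t)}\Phi^\theta$, which gives the mean $\hat u$. By \eqref{eq:nu}, equation \eqref{eq:hjb} becomes
\[
\Gamma(\nu)=\Gamma(\delta)\frac{|\Phi^\theta|}{\sigma^2K^\theta}.
\]
Near zero, $-\Gamma$ has positive derivative and is asymptotic to a multiple of $\nu$ or of $\nu\log(1/\nu)$. By (P), this equation therefore has a smooth solution $\nu(t,w)\asymp\delta$. Set $\lambda=k\nu^{(\beta+1)/2}/c_\beta$ and apply Remark \ref{rem:verify}.
\end{proof}

This temperature depends on $\theta$, which is the quantity that the investor does not know. We now show that the dependence cannot be avoided.

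\section{Lower Bounds for the Bias}\label{sec:lower}

We first rewrite differentiation with respect to $s$ at fixed wealth in the variables $(s,z)$. By \eqref{eq:heat}, it is the operator
\[
D=\partial_s-\frac{h_s}{h_z}\partial_z=\partial_s-\frac q2\,\partial_z,\qquad q:=\frac{\phi_{zz}}{\phi_z}.
\]
Using $K=-w^2e^{2z}/\phi_z$ and $\partial_s\log|\phi_z|=\frac12(q_z+q^2-q)$, we find
\begin{equation}\label{eq:D}
D\phi=-\tfrac12\phi_z,\qquad D\log K=-\tfrac12(q+q_z).
\end{equation}

\begin{lemma}\label{lem:zeros}
The functions $h$ and $\phi$ extend holomorphically to $\{\operatorname{Re}s>0\}\times\mathbb C$, and for $s>0$ they have order at most two in $z$. If $U$ is not CRRA, then every interval in $(0,\infty)$ contains a subinterval on which $\phi_z(s,\cdot)$ has a simple zero $z(s)\notin\mathbb R$ that depends analytically on $s$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:zeros}.
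\end{proof}

The risk tolerance $-\Phi_w/\Phi_{ww}$ equals $-h_z=-e^{-z}\phi_z$, so it has the same zeros as $\phi_z$.

\subsection{The Case where the Drift Is Unknown}

For an unbiased policy, $v(t,\cdot)$ is an affine function of $\Phi^\theta(t,\cdot)$. If one temperature is unbiased for many Sharpe ratios, then \eqref{eq:diff} forces linear relations among the functions $\rho(K(s,\cdot))$ and $\Phi(s,\cdot)$. The next result excludes such relations.

\begin{proposition}\label{prop:rigid1}
Let $m\ge0$, and let $S,J\subset(0,\infty)$ be intervals. Suppose that there are real functions $f_0,\dots,f_n$ on $J$ such that, on $J$,
\[
\rho(K(s,\cdot))\in\Span\{f_0\Phi(s,\cdot),f_1,\dots,f_n\}\qquad\text{for all }s\in S.
\]
Then $U$ is CRRA.
\end{proposition}
\begin{proof}
See Appendix \ref{app:rigid1}.
\end{proof}

An averaging argument makes this obstruction quantitative. It needs no continuity of the temperature, so rapidly oscillating designs are included.

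\begin{theorem}\label{thm:tsallis}
Suppose that $U$ is not CRRA. Fix $\beta\ge1$, $\sigma>0$, an interval $\Theta$, a window $Q$ and a number $\Lambda>0$. There is $c>0$ with the following property. Let $\lambda$ be any temperature function and let $\delta>0$. Assume that for every $\theta\in\Theta$ the regularizer \eqref{eq:tsallis} is regular on $Q$ and $\delta\le\nu\le\Lambda$ on $Q$. Then
\[
\sup_{\theta\in\Theta}\B(\theta,\sigma)\ge c\,\delta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:tsallis}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\beta\ge1$, $\sigma$ and $\Theta$. The utility $U$ is CRRA if and only if, for some window and some positive continuous temperature function on $[0,T]\times(0,\infty)$, the regularizer \eqref{eq:tsallis} is regular with zero bias for all $\theta\in\Theta$.
\end{corollary}
\begin{proof}
For $U=w^p/p$, take $\lambda=\gamma w^p$ and $v=f(t)w^p/p$ as in \cite{cg}. By \eqref{eq:nu}, equation \eqref{eq:hjb} reduces to an ODE for $f$, which has a positive solution near $T$, uniformly in $\theta\in\Theta$. For $U=\log w$, take $\lambda=\gamma$ and $v=\log w+f(t)$. In both cases the bias is zero, and affine changes of $U$ only rescale $\lambda$.

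Conversely, suppose that the bias is zero. Lemma \ref{lem:affine} in the Appendix gives $k=\sigma^2a(t)K^\theta$ with $a(T)=1$. It also bounds $a'$, uniformly in $\theta$, as long as $a\in[\frac12,2]$. By \eqref{eq:nu}, the variance lies between two positive constants on a shorter window. Theorem \ref{thm:tsallis} then shows that $U$ is CRRA.
\end{proof}

\subsection{The Case where the Drift and the Volatility Are Unknown}

We now allow any location-invariant regularizer, with arbitrary dependence on time and wealth. This includes R\'enyi entropies, Choquet regularizers, state-dependent Tsallis indices and additional running rewards that depend on $(t,w)$. Formula \eqref{eq:diff} is no longer available. We can only use the fact that $G$ depends on the market through the single number $k$. The corresponding obstruction is the following.

\begin{proposition}\label{prop:rigid2}
Let $\alpha,\kappa$ be real Lipschitz functions of $(x,s)$ on a rectangle in $(0,\infty)^2$, and put $F(x,s,w)=\alpha(x,s)\Phi(s,w)+\kappa(x,s)$. Suppose that, for almost every $(x,s)$,
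\begin{equation}\label{eq:transport}
F_x<0\quad\text{and}\quad F_s=xF_x\,\partial_s\log K\qquad\text{for all $w$ in an interval $J$.}
\end{equation}
Then $U$ is CRRA.
\end{proposition}
\begin{proof}
See Appendix \ref{app:rigid2}.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $U$ is not CRRA. Fix intervals $\Theta,\Sigma$, a window $Q$ and a number $\Lambda\ge1$. There is $c>0$ with the following property. Let $\R$ be any location-invariant regularizer and let $0<\delta\le1$. Assume that in every market of $\Theta\times\Sigma$ it is regular on $Q$, with
\[
\delta\le\nu\le\Lambda\delta\quad\text{and}\quad|\R(t,w,\hat\pi)|\le\Lambda\qquad\text{on }Q.
\]
Then
\[
\sup_{(\theta,\sigma)\in\Theta\times\Sigma}\B(\theta,\sigma)\ge c\,\delta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\section{Sharpness of the Lower Bounds}\label{sec:sharp}

The order $\delta$ in both theorems is attained by explicit temperature functions that involve no market parameter.

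\begin{theorem}\label{thm:upper}
Let $U$ be a mixed utility, fix $\Theta$ and $\Sigma$, and set
\[
\lambda(w)=\delta^{(\beta+1)/2}|U(w)|\quad\text{if }\beta>1,\qquad
\lambda(w)=\frac{\delta\,|U(w)|}{|U(w)|+\delta^{1/4}}\quad\text{if }\beta=1.
\]
For small $\delta>0$, the value function is a classical solution of \eqref{eq:hjb} on $[0,T]\times(0,\infty)$ in every market of $\Theta\times\Sigma$. On each fixed window, $\nu\asymp\delta$ and $\B(\theta,\sigma)\le C\delta$, uniformly in these markets.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For $\beta>1$ this temperature is $\gamma|U(w)|$, the direct analogue of the choice in \cite{cg}. By Theorems \ref{thm:tsallis} and \ref{thm:upper}, its worst-case bias has exact order $\gamma^{2/(\beta+1)}$. For the semicircle policy, the order is $\sqrt\gamma$.

Our last result shows that the two lower bounds cannot be merged. Theorem \ref{thm:tsallis} fails if the entropy may enter nonlinearly, and Theorem \ref{thm:general} fails if the volatility is known.

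\begin{theorem}\label{thm:nonlinear}
Let $U$ be a mixed utility, and fix $\beta\ge1$, $\sigma>0$ and $\bar\theta>0$. For every small $\delta>0$ there is a regularizer
\[
\R(t,w,\pi)=f\big(t,w,\mathcal H_\beta(\pi)\big),
\]
with $f$ strictly increasing in its last argument, that has the following property. For every $\theta\in(0,\bar\theta]$ and all $(t,w)\in[0,T]\times(0,\infty)$, the optimal policy is the translate of $\pi_\nu$ with mean exactly $\hat u$, and $\nu\asymp\delta$.
\end{theorem}
\begin{proof}
For a mixed utility, $q$ and $q_z$ are the mean and the variance of the numbers $1-r_j$ under weights proportional to $r_jh_j$. Hence \eqref{eq:D} gives
\begin{equation}\label{eq:mono}
\partial_s\log K\le-\tfrac12(1-r_n)<0.
\end{equation}
Let $N$ be a large constant. For fixed $(t,w)$ and $0\le s\le\bar\theta^2T$, define
\[
a(t,s)=1-\delta(T-t)\int_0^1e^{Nsy}dy,\qquad
k(s)=\sigma^2a(t,s)K(s,w),\qquad g(s)=\delta e^{Ns}|\Phi(s,w)|.
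\]
By (P), for large $N$ we have $g'>0$ and $(\log g')'\ge N-C_0$. By (P) and \eqref{eq:mono}, for $\delta\le\delta_0(N)$ we have $a\ge\frac12$, the function $-k'$ is positive and comparable to $K$, and $|(\log(-k'))'|\le C_0$. Here $C_0$ does not depend on $N,\delta,t,w$. Fix a large $N>2C_0$. Then $\nu(s):=-2g'(s)/k'(s)$ satisfies $\nu'>0$ and $\nu\asymp\delta$.

Define $\varphi=\varphi(t,w,\cdot)$ on the range of $\nu$ by
\[
\varphi(\nu(s))=g(s)+\tfrac12k(s)\nu(s).
\]
Differentiation gives $\varphi'(\nu(s))=k(s)/2$, so $\varphi$ is strictly increasing and strictly concave. Extend it to a $C^1$ function on $(0,\infty)$ by two pieces of the form $A+B\log\nu$, which preserves both properties. Let $f=\varphi\circ e_\beta^{-1}$, with $f(-\infty)=-\infty$. By \eqref{eq:maxent},
\[
G(t,w,k(s))=\max_{\nu>0}\big\{\varphi(\nu)-\tfrac12k(s)\nu\big\}=g(s),
\]
and the maximizers are the translates of $\pi_{\nu(s)}$. The function $f$ does not depend on $\theta$.

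Given $\theta\le\bar\theta$, put $s=\theta^2(T-t)$ and $v=a(t,s)\Phi^\theta$. The total derivative of $a(t,\theta^2(T-t))$ with respect to $t$ is $\delta e^{Ns}$. Therefore
\[
v_t-\frac{\theta^2}{2}\frac{v_w^2}{v_{ww}}=\delta e^{Ns}\Phi^\theta=-g(s),\qquad -\sigma^2w^2v_{ww}=k(s).
\]
Thus $v$ solves \eqref{eq:hjb} and gives the mean $\hat u$. Remark \ref{rem:verify} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The agreement between the exploratory mean and Merton's strategy found in \cite{cg} is specific to CRRA utility. For any other utility satisfying our standing assumption, uncertainty about the drift forces a bias at least proportional to the exploration variance, whatever the temperature function. If the volatility is also uncertain, replacing the Tsallis entropy by another location-invariant reward does not help. For mixed utilities these bounds have the right order, and a nonlinear entropy reward removes the bias once the volatility is known.

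The lower bounds concern additive regularizers whose value function is classical on some window. They do not cover recursive weights such as those in \cite{dai2}. Two questions remain. First, the constant $c$ is obtained by compactness, and we have no explicit estimate of it in terms of $U$. Second, our proof uses an interval of Sharpe ratios, and we do not know whether two of them already force CRRA.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

We have
\[
h(s,z)=\frac1{\sqrt{2\pi s}}\int_{\mathbb R}I(e^\xi)\exp\Big\{-\frac{(\xi-z-s/2)^2}{2s}\Big\}d\xi .
\]
By \eqref{eq:growth}, this is holomorphic for $\operatorname{Re}s>0$ and $z\in\mathbb C$. For $s>0$ it satisfies $|h(s,z)|\le C_s\exp\{N|z|+|z|^2/(2s)\}$. The same argument applies to $\phi$, because $U(I(e^\xi))$ has derivative $e^{2\xi}I'(e^\xi)$ and so grows at most exponentially.

Fix $s>0$ and suppose that $h_z(s,\cdot)$ has no complex zero. By Hadamard's factorization theorem, $h_z=-\exp(Az^2+Bz+C)$, and the coefficients can be taken real. Since $h(s,+\infty)=0$ and $h(s,-\infty)=\infty$, the function $h_z$ is integrable at $+\infty$ and not at $-\infty$. Hence $A=0$, $B<0$, and $h(s,\cdot)$ is a multiple of $e^{Bz}$. Gaussian convolution is injective on continuous functions of exponential growth, by uniqueness of the two-sided Laplace transform. So $I$ is a multiple of $y^B$, and $U$ is CRRA.

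If $U$ is not CRRA, then for every $s_1>0$ the function $h_z(s_1,\cdot)$ therefore has a zero $z_1$, of some order $n\ge1$. Let $b\neq0$ be its $n$th derivative there. By \eqref{eq:heat}, $\partial_s^j\partial_z^lh_z(s_1,z_1)$ vanishes if $2j+l<n$ and equals $2^{-j}b$ if $2j+l=n$. Thus, locally uniformly in $\zeta\in\mathbb C$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-n}h_z(s_1+\varepsilon^2,z_1+\varepsilon\zeta)
=b\sum_{2j+l=n}\frac{\zeta^l}{2^j\,j!\,l!}=\frac{b}{i^nn!}\mathrm{He}_n(i\zeta).
\]
The Hermite polynomial $\mathrm{He}_n$ has simple zeros. By Hurwitz's theorem, $h_z(s_1+\varepsilon^2,\cdot)$ has a simple zero for all small $\varepsilon>0$. The implicit function theorem continues this zero analytically in $s$. It is not real, since $h_z<0$ on $\mathbb R$. Finally, $\phi_z=e^zh_z$ has the same zeros. \qed

\subsection{Proof of Proposition \ref{prop:rigid1}}\label{app:rigid1}

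Suppose that $U$ is not CRRA. We shrink $S$ several times without changing its name.

\emph{Step 1: elimination of the functions $f_j$.} Choose $s$ at which the span has maximal dimension. Select a basis from the listed functions, and select points of $J$ at which its evaluation matrix is invertible. The same selection gives a basis for nearby $s$. By Cramer's rule,
\[
\rho(K(s,w))=c_0(s)f_0(w)\Phi(s,w)+\sum_{j=1}^nc_j(s)f_j(w)
\]
with real analytic $c_0,\dots,c_n$. We may assume that $c_0$ either vanishes identically or has no zero.

Let $\mathcal P$ be the monic linear differential operator in $s$ whose kernel is $\Span\{1,s,c_1,\dots,c_n\}$. Its coefficients are analytic on an interval where the Wronskian of a basis does not vanish. It has order $d\ge2$ and no term of order zero. Put $X=\mathcal P\rho(K)$ and $Y=\mathcal P(c_0\Phi)$, so that $X=f_0(w)Y$. If $c_0\equiv0$, then $X=0$. In either case,
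\begin{equation}\label{eq:wr}
Y\,\partial_sX=X\,\partial_sY\qquad\text{on }S\times J.
\end{equation}

\emph{Step 2: continuation.} Pass to the variables $(s,z)$, in which $\partial_s$ becomes $D$. The functions $X_j=K^{-m}D^j\rho(K)$ satisfy
\[
X_1=-\tfrac12(q+q_z),\qquad X_{j+1}=DX_j+mX_1X_j .
\]
So $\tilde X=K^{-m}X$, $Y$ and their images under $D$ are meromorphic in $z\in\mathbb C$. For each $s\in S$, \eqref{eq:wr} gives
\begin{equation}\label{eq:wr2}
Y\,(D\tilde X+mX_1\tilde X)=\tilde X\,DY
\end{equation}
on a real interval, and therefore on $\mathbb C$. Likewise, $\tilde X=0$ on $\mathbb C$ if $c_0\equiv0$.

\emph{Step 3: orders of the poles.} Take $z(s)$ from Lemma \ref{lem:zeros}, and use the coordinates $s$ and $\zeta=z-z(s)$. Since $q-1/\zeta$ is holomorphic near $\zeta=0$, the operator $D$ is the sum of $-(2\zeta)^{-1}\partial_\zeta$ and a holomorphic vector field. Consequently,
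\[
D\big[(\gamma(s)+O(\zeta))\,\zeta^j\big]=\big(-\tfrac j2\gamma(s)+O(\zeta)\big)\zeta^{j-2},
\]
where the terms $O(\zeta)$ are holomorphic. By induction, $X_j=(\gamma_j+O(\zeta))\zeta^{-2j}$, with $\gamma_1=\frac12$ and $\gamma_{j+1}=(j+\frac m2)\gamma_j>0$. Thus $\tilde X$ has a pole of exact order $2d$, which excludes $c_0\equiv0$.

By \eqref{eq:D}, $D\phi$ has a simple zero at $\zeta=0$. Hence for $j\ge1$ the leading term of $D^j\phi$ is a nonzero multiple of $\zeta^{3-2j}$. As $d\ge2$, the leading term of $Y$ is a nonzero multiple of $\zeta^{3-2d}$. Divide \eqref{eq:wr2} by $\tilde XY$ and compare the coefficients of $\zeta^{-2}$. We obtain
\[
d+\frac m2=d-\frac32,
\]
which is impossible for $m\ge0$. \qed

\subsection{Proof of Proposition \ref{prop:rigid2}}\label{app:rigid2}

Suppose that $U$ is not CRRA, and restrict $s$ to an interval on which the simple zero $z(s)$ exists. By \eqref{eq:D} and analytic continuation, \eqref{eq:transport} gives, for almost every $(x,s)$,
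\begin{equation}\label{eq:cont}
x(\alpha_x\phi+\kappa_x)(q+q_z)=\alpha\phi_z-2\alpha_s\phi-2\kappa_s\qquad\text{on }\mathbb C .
\end{equation}

\emph{Step 1: $\phi(s,\cdot)$ has only one critical value.} The right side of \eqref{eq:cont} is entire, while $q+q_z$ has a double pole at every zero of $\phi_z$. So $\alpha_x\phi+\kappa_x$ vanishes at all these zeros. Since $F_x\ne0$, it follows that $\alpha_x\ne0$. Put $\phi^*(s)=\phi(s,z(s))$ and $\Psi=\phi-\phi^*$. Then $\Psi$ vanishes at every zero of $\Psi_z$.

The locally Lipschitz function $\alpha\phi^*+\kappa$ has zero $x$-derivative almost everywhere, so it is a function $\xi(s)$ of $s$ alone. By \eqref{eq:heat}, the derivative of $\phi^*$ is $A:=\frac12\phi_{zz}(s,z(s))\ne0$. Now fix an $s$ for which \eqref{eq:transport} holds for almost every $x$, and let $z_0=z(s)$. Equation \eqref{eq:cont} becomes
\begin{equation}\label{eq:cont2}
x\alpha_x\Psi(q+q_z)=\alpha\Psi_z-2\alpha_s\Psi+2(A\alpha-\xi').
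\end{equation}

\emph{Step 2: the cubic coefficient.} With $\zeta=z-z_0$, write $\Psi=A\zeta^2(1+b_1\zeta+b_2\zeta^2+\cdots)$. Then
\begin{equation}\label{eq:qexp}
q=\frac1\zeta+\frac32b_1+O(\zeta),\qquad \Psi(q+q_z)=-A+A(1-b_1)\zeta+O(\zeta^2).
\end{equation}
The first two coefficients of \eqref{eq:cont2} give $x\alpha_x=2(\xi'/A-\alpha)$ and $(1-b_1)x\alpha_x=2\alpha$. Hence $(2-b_1)\alpha=(1-b_1)\xi'/A$ for almost every $x$. Only $\alpha$ depends on $x$ here, and it is not constant. Therefore $b_1=2$.

\emph{Step 3: periodicity.} Fix one such $x$. By \eqref{eq:cont2} and \eqref{eq:qexp}, there are constants $c_1,c_2$ such that
\begin{equation}\label{eq:ode}
\Psi(q+q_z)=c_1\Psi_z+c_2\Psi-A .
\end{equation}
Let $z_1$ be any zero of $\Psi_z$, so that $\Psi(z_1)=0$. If $\Psi$ vanished to order at least three at $z_1$, the left side of \eqref{eq:ode} would vanish there, whereas the right side equals $-A$. So the order is two, and evaluation at $z_1$ shows that the leading coefficient is again $A$.

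Expand $\Psi$ at $z_1$ as in Step 2. For $j\ge1$, the coefficient of $(z-z_1)^j$ in \eqref{eq:ode} expresses
\[
\Big(\frac{j(j-1)(j+2)}2-1\Big)b_j
\]
in terms of $b_1,\dots,b_{j-1},c_1,c_2$. The factor in parentheses is never zero. Thus $\Psi$ has the same Taylor coefficients at $z_1$ and at $z_0$, so $z_1-z_0$ is a period of $\Psi$.

It follows that the zeros of $\Psi_z$ are simple and form a coset of the period group of $\Psi$. This group is cyclic, since $\Psi$ is entire and not constant. It contains the nonzero imaginary number $\bar z_0-z_0$, since $\Psi_z$ is real on $\mathbb R$. Hence $\Psi_z$ has the same zeros as $\sinh(\omega\zeta)$ for some $\omega>0$.

\emph{Step 4: contradiction.} By Hadamard's theorem, $\Psi_z=e^{P(z)}\sinh(\omega\zeta)$ with a polynomial $P$. Then $P'=q-\omega\coth(\omega\zeta)$ is periodic, hence constant, and \eqref{eq:qexp} gives $P'=\frac32b_1=3$. Therefore $|h_z|=e^{-z}|\Psi_z|\to\infty$ as $z\to+\infty$ along the real line. This is impossible, because $h$ is positive and decreasing. \qed

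\subsection{Three Auxiliary Lemmas}

We call $s_1,s_2>0$ \emph{separated} if $K(s_1,\cdot)$ and $K(s_2,\cdot)$ are not proportional. By analyticity, they are then not proportional on any interval. Differentiating twice, we see that $1,\Phi(s_1,\cdot),\Phi(s_2,\cdot)$ are then linearly independent on every interval.

\begin{lemma}\label{lem:sep}
Suppose that $U$ is not CRRA, and let $s_1>0$. The numbers $s$ that are not separated from $s_1$ have no accumulation point in $(0,\infty)$.
\end{lemma}
\begin{proof}
Otherwise the analytic function $s\mapsto K(s,w)K(s_1,w')-K(s,w')K(s_1,w)$ vanishes identically for all $w,w'$. Then $\log K(s,\cdot)\in\Span\{1,\log K(s_1,\cdot)\}$ for all $s$, contrary to Proposition \ref{prop:rigid1}.
\end{proof}

For a regular regularizer we write $g(t,w)=G(t,w,k(t,w))$. This function is continuous on $Q$ by \eqref{eq:hjb}. We denote by $[f]$ the increment of $f$ between the endpoints of $J$.

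\begin{lemma}\label{lem:affine}
Let $\theta\in\Theta$ and $\B(\theta,\sigma)\le\varepsilon\le\frac12$. Write $v=a(t)\Phi^\theta+b(t)+\psi$, where $\psi$ vanishes at both endpoints of $J$. Then $a$ is positive and continuous on $[t_0,T]$, $a(T)=1$, and on $Q$,
\begin{gather}
\psi=O(\varepsilon a),\qquad k=\sigma^2aK^\theta e^{O(\varepsilon)},\label{eq:a1}\\
a'\Phi^\theta+b'+\psi_t+g=O(\varepsilon a),\label{eq:a2}\\
a'=-[g]/[\Phi^\theta]+O(\varepsilon a).\label{eq:a3}
\end{gather}
The implied constants depend only on $U,\Theta,Q$.
\end{lemma}
\begin{proof}
The bound on the bias gives $v_w>0$ and $v_{ww}/v_w=e^{O(\varepsilon)}\Phi^\theta_{ww}/\Phi^\theta_w$. Hence $\partial_w\log(v_w/\Phi^\theta_w)=O(\varepsilon)$. By Cauchy's mean value theorem, $a=[v]/[\Phi^\theta]$ is a value of $v_w/\Phi_w^\theta$ on $J$. Thus $v_w=e^{O(\varepsilon)}a\Phi^\theta_w$ and $v_{ww}=e^{O(\varepsilon)}a\Phi^\theta_{ww}$, which gives \eqref{eq:a1}. Insert these expressions in \eqref{eq:hjb} and use the classical HJB equation for $\Phi^\theta$ to get \eqref{eq:a2}. Taking increments over $J$ gives \eqref{eq:a3}.
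\end{proof}

We have no bound on $\psi_t$, so we integrate \eqref{eq:a2} over a short time. To make the resulting error small relative to the variance, we compare two markets.

\begin{lemma}\label{lem:average}
Fix $t_*\in[t_0,T)$, a compact interval $J'\subset J$ and a number $C_0$. Let $\theta_1,\theta_2\in\Theta$ be such that the numbers $s_i=\theta_i^2(T-t_*)$ are separated. Consider two markets $(\theta_i,\sigma_i)$ with bias at most $\varepsilon\le\frac12$ and with $a_i\le C_0$. Put
\begin{gather*}
\alpha_i=a_i(t_*)-a_i(t_*+\eta),\qquad \kappa_i=b_i(t_*)-b_i(t_*+\eta),\\
M=\sup_{J'}\int_{t_*}^{t_*+\eta}|g_1-g_2|\,dt.
\end{gather*}
Then, for $0<\eta\le\eta_0$,
\begin{gather*}
|\alpha_1|+|\alpha_2|+|\kappa_1-\kappa_2|\le C(M+\varepsilon),\\
\sup_{J'}\Big|\int_{t_*}^{t_*+\eta}g_i\,dt-\alpha_i\Phi(s_i,\cdot)-\kappa_i\Big|\le C(\eta M+\varepsilon).
\end{gather*}
The constants $C$ and $\eta_0$ do not depend on $\varepsilon$, the volatilities or the regularizer.
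\end{lemma}
\begin{proof}
Let $\alpha_i(t)=a_i(t_*)-a_i(t)$ and $\kappa_i(t)=b_i(t_*)-b_i(t)$. Let $\omega$ be the maximum of $|\alpha_1(t)|+|\alpha_2(t)|$ on $[t_*,t_*+\eta]$. Integrate \eqref{eq:a2} in time, and integrate its first term by parts. For $t\in[t_*,t_*+\eta]$ this gives
\begin{equation}\label{eq:int}
\int_{t_*}^tg_i\,dt'=\alpha_i(t)\Phi(s_i,\cdot)+\kappa_i(t)+O(\varepsilon+\eta\omega).
\end{equation}
Subtract the two identities. Since $1,\Phi(s_1,\cdot),\Phi(s_2,\cdot)$ are linearly independent on $J'$,
\[
|\alpha_1(t)|+|\alpha_2(t)|+|\kappa_1(t)-\kappa_2(t)|\le C(M+\varepsilon+\eta\omega).
\]
For small $\eta$ this implies $\omega\le 2C(M+\varepsilon)$, which proves the first claim. The second follows from \eqref{eq:int}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tsallis}}\label{app:tsallis}

If the theorem fails, there are $\lambda_n$ and $\delta_n\le\Lambda$ that satisfy its hypotheses and have bias at most $\varepsilon_n=\delta_n/n$ for all $\theta\in\Theta$. Put $\eta_n=n^{-1/2}$ and $\mathcal T_n=[t_0,t_0+\eta_n]$, so that $\varepsilon_n=o(\delta_n\eta_n)$. We index the markets by $s=\theta^2(T-t_0)$, and write $k^s_n,g^s_n$ for the corresponding functions.

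Since $\nu\le\Lambda$, \eqref{eq:nu} and \eqref{eq:a1} give $|g|\le Ca$. By \eqref{eq:a3}, $|(\log a)'|\le C$, and so $1/C\le a\le C$, uniformly in $n$ and $s$. Hence, for each $s$, every subsequence has a further subsequence along which
\begin{equation}\label{eq:klim}
\sup_{\mathcal T_n\times J}|k^s_n-x(s)K(s,\cdot)|\to0\qquad\text{for some number }x(s)>0 .
\end{equation}

Fix separated $s_1,s_2$ in the index range, using Lemma \ref{lem:sep}. Pass to a subsequence along which \eqref{eq:klim} holds for both. Whenever $x(s)$ has been chosen, let
\[
\Delta^s=\rho\big(x(s)K(s,\cdot)\big)-\rho\big(x(s_1)K(s_1,\cdot)\big).
\]
By separation, $\Delta^{s_2}$ has no zero on some compact interval $J'\subset J$. Define
\[
L_n(w)=\int_{\mathcal T_n}\ell_n(t,w)\,dt,\qquad M_n=\sup_{J'}L_n .
\]
Because $\ell_n=\nu k^{1-m}$, we have $\delta_n\eta_n/C\le M_n\le C$. In particular, $\varepsilon_n=o(M_n)$.

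Let $s$ be separated from $s_1$. Along a subsequence satisfying \eqref{eq:klim}, formula \eqref{eq:diff} gives, uniformly on $J'$,
\[
\int_{\mathcal T_n}(g_n^{s_1}-g_n^{s})\,dt=\tfrac12L_n\Delta^s+o(M_n),\qquad
\int_{\mathcal T_n}|g_n^{s_1}-g_n^{s}|\,dt\le CM_n .
\]
By Lemma \ref{lem:average}, in the uniform norm on $J'$,
\begin{equation}\label{eq:dist}
\operatorname{dist}\Big(\frac{L_n}{M_n}\Delta^s,\ E^s\Big)\to0,\qquad E^s:=\Span\{1,\Phi(s_1,\cdot),\Phi(s,\cdot)\}.
\end{equation}

First take $s=s_2$. The space $E^{s_2}$ is finite dimensional and $\Delta^{s_2}$ has no zero on $J'$. So, along a subsequence that we now fix, $L_n/M_n$ converges uniformly to a continuous function $L$ with $\sup_{J'}L=1$.

Next take any $s$ separated from $s_1$, and extract a further subsequence satisfying \eqref{eq:klim}. The limit $L$ is unchanged, and \eqref{eq:dist} gives $L\Delta^s\in E^s$. Note that $\rho(xK)$ is a nonconstant affine function of $\rho(K)$. On a fixed interval where $L>0$, we therefore have
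\[
\rho(K(s,\cdot))\in\Span\Big\{\frac{\Phi(s,\cdot)}L,\ \frac{\Phi(s_1,\cdot)}L,\ \frac1L,\ \rho(K(s_1,\cdot)),\ 1\Big\}.
\]
By Lemma \ref{lem:sep}, this holds for all $s$ in an interval. Proposition \ref{prop:rigid1} shows that $U$ is CRRA, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

If the theorem fails, there are $\R_n$ and $\delta_n\le1$ that satisfy its hypotheses and have bias at most $\varepsilon_n=\delta_n/n$ in all markets. Put $\eta_n=n^{-1/2}$.

Consider two markets at the same point $(t,w)$. Using the maximizer of each in the problem \eqref{eq:G} of the other, we get $\nu_2(k_2-k_1)\le2(g_1-g_2)\le\nu_1(k_2-k_1)$. Thus
\begin{equation}\label{eq:slope}
g_1-g_2=\tfrac12\tilde\nu\,(k_2-k_1)\qquad\text{for some }\tilde\nu\in[\delta_n,\Lambda\delta_n].
\end{equation}

\emph{Step 1: choice of the volatilities.} We have $|g|\le\Lambda(1+k/2)\le C(1+a)$. By \eqref{eq:a3} and Gronwall's inequality, $a\le C$ and $|a'|\le C$. Write $\Sigma=[\sigma_-,\sigma_+]$ and fix $\sigma_-^2<x_-<x_+<\sigma_+^2$. Since $a(T)=1$, we can fix $t_*<T$ so close to $T$ that $\sigma_-^2a(t_*)<x_-$ and $\sigma_+^2a(t_*)>x_+$ for all markets and all $n\ge2$.

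For two markets with the same $\theta$, \eqref{eq:a1}, \eqref{eq:a3} and \eqref{eq:slope} give
\[
|a_1'-a_2'|\le C\big(|a_1-a_2|+|\sigma_1-\sigma_2|+\varepsilon_n\big).
\]
Gronwall's inequality then gives $|a_1-a_2|\le C(|\sigma_1-\sigma_2|+\varepsilon_n)$. Given $x\in[x_-,x_+]$ and $s=\theta^2(T-t_*)$, let $\sigma_n$ be the supremum of the $\sigma\in\Sigma$ for which $\sigma^2a(t_*)\le x$ in the market $(\theta,\sigma)$. The last estimate shows that $|\sigma_n^2a(t_*)-x|\le C\varepsilon_n$ in the market $(\theta,\sigma_n)$. Denote the functions of this market by $k_n^{x,s}$ and $g_n^{x,s}$. With $\mathcal T_n=[t_*,t_*+\eta_n]$, we obtain
\begin{equation}\label{eq:klim2}
\sup_{\mathcal T_n\times J}|k_n^{x,s}-xK(s,\cdot)|\to0 .
\end{equation}

\emph{Step 2: passage to the limit.} Fix a reference market with parameter $s_1$, and let $\kappa_{1,n}$ be its constant $\kappa_1$ in Lemma \ref{lem:average}. By Lemma \ref{lem:sep}, the range of $s$ contains a compact interval $S$ of values separated from $s_1$. For $(x,s)\in[x_-,x_+]\times S$, apply Lemma \ref{lem:average} to the reference market and $(\theta,\sigma_n)$. By \eqref{eq:slope}, $M\le C\delta_n\eta_n$. Hence, uniformly on $J$,
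\[
\frac1{\delta_n\eta_n}\Big(\int_{\mathcal T_n}g_n^{x,s}\,dt-\kappa_{1,n}\Big)=\alpha_n(x,s)\Phi(s,\cdot)+\kappa_n(x,s)+o(1),
\]
where the sequences $\alpha_n(x,s)$ and $\kappa_n(x,s)$ are bounded. Along a diagonal subsequence they converge on a countable dense subset of the rectangle. Call the limits $\alpha,\kappa$, and put $F=\alpha\Phi+\kappa$. By \eqref{eq:slope} and \eqref{eq:klim2},
\begin{equation}\label{eq:Flim}
\tfrac12\Delta\le F(x,s,w)-F(x',s',w)\le\tfrac\Lambda2\Delta
\quad\text{if }\Delta:=x'K(s',w)-xK(s,w)\ge0 .
\end{equation}
Applying \eqref{eq:Flim} at the two endpoints of $J$ shows that $\alpha$ and $\kappa$ are Lipschitz. They therefore extend to the whole rectangle, and \eqref{eq:Flim} continues to hold.

\emph{Step 3: conclusion.} By Rademacher's theorem, $\alpha$ and $\kappa$ are differentiable at almost every $(x,s)$. At such a point, and for every $w\in J$, \eqref{eq:Flim} gives $F_x\le-K/2<0$. It also shows that $F(\cdot,\cdot,w)$ is constant on the level curves of $xK(s,w)$, so that $F_s=xF_x\,\partial_s\log K$. Proposition \ref{prop:rigid2} shows that $U$ is CRRA, a contradiction. \qed

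\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We work in the variables $(t,\log w)$. Let $\Omega(w)$ be a positive weight whose logarithm has bounded derivatives of every positive order. Let $\mathcal C^l_\Omega$ be the space of functions $\psi$ such that $\psi/\Omega$ lies in the parabolic H\"older space $C_b^{l/2,l}([0,T]\times\mathbb R)$. The linearization of the classical HJB equation at $\Phi^\theta$ is
\[
\mathcal L=\partial_t+\sigma\theta\hat u\,w\partial_w+\tfrac12\sigma^2\hat u^2w^2\partial_{ww}.
\]
By (P), the operator $\Omega^{-1}\mathcal L\,\Omega$ is uniformly parabolic in reversed time, and its coefficients are bounded together with all their derivatives. For such operators and noninteger $l>0$, the Cauchy problem with zero initial value and source in $C_b^{l/2,l}$ has a unique solution in $C_b^{1+l/2,2+l}$, with the corresponding norm bound \cite[Theorem IV.5.1]{lsu}. Thus, with zero terminal value, $\mathcal L^{-1}:\mathcal C_\Omega^{3/2}\to\mathcal C_\Omega^{7/2}$ is bounded, uniformly in the market.

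\emph{Step 1: existence.} Take $\Omega=|U|$ and $v=\Phi^\theta+\psi$. Equation \eqref{eq:hjb} reads
\begin{equation}\label{eq:fixed}
\psi=-\mathcal L^{-1}\big(\mathcal N(\psi)+\mathcal G(\psi)\big),
\end{equation}
where $\mathcal N$ is the remainder in the linearization of $-\theta^2v_w^2/(2v_{ww})$, and $\mathcal G(\psi)=G(t,w,k)$. On a small fixed ball of $\mathcal C^{7/2}_{|U|}$, the ratio $k/|U|$ stays between positive constants by (P). The H\"older spaces are algebras and are stable under composition with smooth functions. On this ball we therefore have $\mathcal N(0)=0$ and
\[
\|\mathcal N(\psi_1)-\mathcal N(\psi_2)\|\le C(\|\psi_1\|+\|\psi_2\|)\|\psi_1-\psi_2\|,
\]
with the norm of $\mathcal C^{3/2}_{|U|}$ on the left. Put $\omega=\lambda/|U|$. By \eqref{eq:nu},
\[
\frac{\mathcal G}{|U|}=\begin{dcases}
\frac{\omega}{\beta-1}-\frac{(c_\beta\omega)^{1-m}}{2m}\Big(\frac k{|U|}\Big)^m,&\beta>1,\\
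\frac\omega2\log(2\pi\omega)-\frac\omega2\log\frac{k}{|U|},&\beta=1.
\end{dcases}
\]
If $\beta>1$, then $\omega$ is constant and $\omega\le\omega^{1-m}=\delta$. If $\beta=1$, then $\omega\le\delta^{3/4}$, and the derivatives of $\log\omega$ are bounded uniformly in $\delta$. So $\mathcal G$ is bounded and Lipschitz on the ball with constant $C\varepsilon$, where $\varepsilon=\delta$ if $\beta>1$ and $\varepsilon=\delta^{2/3}$ if $\beta=1$.

For small $\delta$, the contraction principle gives a solution of \eqref{eq:fixed} with
\[
\|\psi\|\le C\varepsilon,\qquad \|\psi+\mathcal L^{-1}\mathcal G(0)\|\le C\varepsilon^2 .
\]
By Remark \ref{rem:verify}, $v$ is the value function. By \eqref{eq:nu}, $\nu\asymp\delta$ on every window. If $\beta>1$, the first estimate already gives $\B\le C\delta$.

\emph{Step 2: the case $\beta=1$.} Here $\varepsilon^2=\delta^{4/3}$, so it suffices to estimate the first two wealth derivatives of $\mathcal L^{-1}\mathcal G(0)$ on a window. With $\chi=\lambda/\delta\in(0,1)$,
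\[
\mathcal G(0)-\frac\delta2\log\delta=-\frac\delta2(1-\chi)\log\delta+\frac\delta2\chi\log\frac{2\pi\chi}{\sigma^2K^\theta}.
\]
We have $1-\chi\le\delta^{1/4}/|U|$, and the derivatives of $\log\chi$ and $\log(1-\chi)$ are bounded uniformly in $\delta$. Together with (P), this shows that the right side is $O(\delta)$ in $\mathcal C^{3/2}_\Omega$ for the larger weight $\Omega=|U|+1/|U|$. Since $\mathcal L(T-t)=-1$, uniqueness in this larger space gives
\[
-\mathcal L^{-1}\mathcal G(0)=\frac{T-t}2\,\delta\log\delta+O(\delta)\qquad\text{in }\mathcal C^{7/2}_\Omega .
\]
The first term does not depend on wealth. Hence $\psi_w$ and $\psi_{ww}$ are $O(\delta)$ on every window, and $\B\le C\delta$. \qed

\end{document}
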